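\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\title{An Exact Worst-Case Gain Condition for a Globally Stable Limit Cycle in Under-tuned Super-Twisting Control Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers super-twisting loops whose integral gain $k_2$ is below the bound $L$ on the perturbation rate. The rate is $T$-periodic, with mean smaller than $k_2$ in magnitude. Convergence to a $T$-periodic solution was previously known for a loop regularised by a boundary layer of width $\delta>0$, and for sufficiently small $T$. Here it is proved, for each fixed $\delta\ge0$, that a globally asymptotically stable $T$-periodic solution exists for all periods and all such perturbations if and only if $k_1^2\ge8(k_2+L)$. Below this threshold, convergence survives when $\delta>0$ and $T/\sqrt\delta$ is small. When this ratio is large, or $\delta=0$, a suitable trigonometric polynomial perturbation produces subharmonics of every order. At and above the threshold, the exact worst-case amplitude of the discontinuous loop is found, together with an explicit allowance for the boundary layer. A closed-form tuning rule follows.
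\end{abstract}

\noindent\textit{Keywords:} super-twisting sliding mode control; periodic perturbations; contraction; grazing; tuning

\section{Introduction}

The super-twisting sliding mode controller (STSMC) \cite{Levant} rejects perturbations of bounded rate with a continuous control signal. Its gains $k_1,k_2$ can be chosen for finite-time convergence by means of strict Lyapunov functions \cite{Moreno}, and a necessary and sufficient criterion is available through majorant curves \cite{SeeberHorn}. These designs need $k_2$ to exceed the bound $L$ on the perturbation rate. In drives subject to friction reversals or torque ripple, $L$ can be so large that the loop has to run with $k_2<L$. Such a loop is called \emph{under-tuned}.

Papageorgiou and Edwards \cite{PE} studied under-tuned loops for a $T$-periodic perturbation rate with mean $\bar q$. They replaced the signum function by a saturation of width $\delta>0$ and applied averaging. Their main result states that the regularised loop converges to a $T$-periodic limit cycle if
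\begin{equation}\label{eq:old}
k_2>|\bar q|,\qquad k_1\ge1.8\sqrt{k_2+|\bar q|},\qquad T<\varepsilon_1,
\end{equation}
for some unspecified $\varepsilon_1>0$. Experiments were reported in \cite{Exp}. The recent paper \cite{Bounded} admits arbitrary periods and certain non-periodic perturbations. Its conclusion, as stated in its abstract, is uniform global ultimate boundedness.

Boundedness does not say whether the steady state is periodic, or whether it depends on the initial condition. Moreover, by homogeneity, the period and the layer width matter only through $T/\sqrt\delta$. A small-period result therefore gives no information about a given perturbation as the layer becomes thin.

The main contribution of this paper is the exact condition under which the restriction on the period can be removed, namely
\begin{equation}\label{eq:threshold}
k_1^2\ge8(k_2+L).
\end{equation}
Specifically, for $|\bar q|<k_2<L$:
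\begin{itemize}
\item Under \eqref{eq:threshold} there is a globally asymptotically stable $T$-periodic solution for every period and every $\delta\ge0$. This includes the discontinuous loop.
\item If \eqref{eq:threshold} fails, convergence for all admissible perturbations still holds up to periods of order $\sqrt\delta$, for any $k_1>0$. This order is optimal: beyond it, a suitable smooth perturbation produces several $T$-periodic solutions and subharmonics of every order.
\item Under \eqref{eq:threshold}, the worst-case amplitude is computed exactly for $\delta=0$ and bounded explicitly for $\delta>0$.
\end{itemize}

The constant in \eqref{eq:threshold} has appeared for $k_2>L$, in the noise analysis of the super-twisting differentiator \cite{SeeberNoise}. The parabola used below is a majorant curve in the spirit of \cite{SeeberHorn}. Convergence of the regularised loop is proved in the Finsler--Lyapunov framework of \cite{Forni}, with a metric and an invariant set constructed for this problem. The instability is a grazing effect, akin to that of impact oscillators \cite{Nordmark}. It is converted into periodic solutions by covering relations \cite{ZG}. Piecewise constant forcing is an established way of producing such dynamics; see, for example, \cite{SZ}.

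Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:analysis} contains the main theorem and its proof. Accuracy and tuning are treated in Section~\ref{sec:tuning} and illustrated in Section~\ref{sec:example}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

For $\delta>0$ let $\phi_\delta(y)=\max\{-1,\min\{1,y/\delta\}\}$. Let $\phi_0$ be the signum function with $\phi_0(0)=[-1,1]$. For every $\delta\ge0$, the function $f_\delta(y)=|y|^{1/2}\phi_\delta(y)$ is continuous and strictly increasing. After the known plant dynamics are cancelled, the STSMC loop of \cite{PE} reads
\begin{equation}\label{eq:loop}
\dot x_1=-k_1f_\delta(x_1)+x_2,\qquad \dot x_2\in-k_2\phi_\delta(x_1)+q(t),
\end{equation}
where $x_1$ is the control error and $q$ is the perturbation rate. Solutions are locally absolutely continuous and satisfy \eqref{eq:loop} almost everywhere (a.e.). For $\delta=0$ they are the Filippov solutions \cite{Filippov}. For $\delta>0$ the vector field is globally Lipschitz in $x$. Differential inequalities are understood a.e.

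\begin{assumption}\label{ass}
The constants $k_1,k_2,L,\bar q$ satisfy $k_1>0$ and $|\bar q|<k_2<L$.
\end{assumption}

This assumption is in force throughout. Write
\[
m=L-k_2,\qquad M=L+k_2,
\]
and let $\mathcal Q_T$ be the set of measurable $T$-periodic functions $q$ with $|q|\le L$ and mean $\bar q$. The loop is \emph{entrained} by $q\in\mathcal Q_T$ if it has a Lyapunov stable $T$-periodic solution $p$ such that $x(t)-p(t)\to0$ for every solution $x$. Then $p$ is the only periodic solution, and it is called the limit cycle.

Three elementary facts will be used.

\emph{Growth.} Since $|\dot x_2|\le M$ and $\frac{d}{dt}|x_1|\le|x_2|$, solutions exist for all $t\ge0$. With $\|x\|=|x_1|^{1/2}+|x_2|$,
\begin{equation}\label{eq:growth}
\|x(t)\|\le C(\|x(0)\|+t),
\end{equation}
where $C$ depends only on $M$. The Euclidean norm is written $|x|$.

\emph{Scaling.} The loop is invariant under $(x,q)\mapsto(-x,-q)$. Let $D_ax=(a^2x_1,ax_2)$ for $a>0$. If $x$ solves \eqref{eq:loop}, then $D_ax(t/a)$ solves it with the same gains, width $a^2\delta$ and rate $q(t/a)$. Thus one may assume $\delta\in\{0,1\}$. Using $k_1t$ as time and $x_2/k_1$ as second state then replaces $k_1$ by $1$ and divides $k_2,q,L$ by $k_1^2$. Under \eqref{eq:threshold} this gives the normalisation
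\begin{equation}\label{eq:norm}
k_1=1,\qquad\delta\in\{0,1\},\qquad M\le\tfrac18,\qquad k_2\le\tfrac1{16}.
\end{equation}

\emph{Closure.} Suppose that $\delta_n\to0$, $|q_n|\le L$ and $q_n\to q$ in $L^1_{\rm loc}$. Then corresponding solutions with bounded initial values have a subsequence converging locally uniformly to a solution for $\delta=0$ and $q$. Indeed, the Arzel\`a--Ascoli theorem applies, and a weak-$*$ limit of the selections from $\phi_{\delta_n}$ lies in $[-1,1]$ and equals $\sgn x_1$ wherever the limit has $x_1\ne0$.

\section{Closed-loop system analysis}\label{sec:analysis}

The analysis compares solutions with each other, so no separation of time scales is needed. Under \eqref{eq:threshold}, all solutions enter a set in which the speed of approach to $x_1=0$ is limited. This limit is what makes the flow contract.

\subsection{Boundedness, invariance and contraction}

Boundedness is the subject of \cite{Bounded}. The version needed here has a short proof by a standard cross-term correction of the energy.

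\begin{proposition}\label{prop:bounded}
Let $\delta=1$ and $\bar T>0$. There is $R_0$ such that, for all $T\le\bar T$ and $q\in\mathcal Q_T$, every solution eventually satisfies $|x|\le R_0$. Solutions starting in a bounded set remain in a bounded set. If $q\equiv\bar q$, the equilibrium $x^*=(\bar q/k_2,\,k_1f_1(\bar q/k_2))$ is globally asymptotically stable and is the only solution bounded on $\mathbb R$.
\end{proposition}

\begin{proof}
Put $\Delta(t)=\int_0^t(q-\bar q)$, so that $|\Delta|\le2L\bar T$. Let $y=x_2-\Delta$, $G=k_2\phi_1-\bar q$ and $S=(1+|x_1|+y^2)^{1/2}$. The function
\[
V=k_2+\int_0^{x_1}G+\tfrac12y^2
\]
lies between positive multiples of $S^2$, and
$\dot V=G(x_1)(\Delta-k_1f_1(x_1))\le-c_1|x_1|^{1/2}+C$.
Here and below $c_i$ and $C$ are positive constants. For small $\alpha>0$, the function $U=V^{3/2}-\alpha x_1y$ lies between positive multiples of $S^3$, and
\[
\dot U\le-c_2S|x_1|^{1/2}-\alpha y^2+\alpha(k_1+2k_2)S|x_1|^{1/2}+CS\le-c_3S^2+C'S.
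\]
Both boundedness claims follow.

For $q\equiv\bar q$, the function $E=\int_{x_1^*}^{x_1}G+\frac12(x_2-x_2^*)^2$ is proper and positive definite about $x^*$. Its derivative $-k_1G(x_1)(f_1(x_1)-f_1(x_1^*))$ is negative for $x_1\ne x_1^*$. The invariance principle gives global asymptotic stability. It also shows that a solution bounded on $\mathbb R$ tends to $x^*$ as $t\to-\infty$, which forces $E\equiv0$.
\end{proof}

Under \eqref{eq:norm}, define for $r\ge0$
\[
\psi(r)=\begin{cases}(3r-1)/4,&r<\delta,\\ \sqrt r/2,&r\ge\delta,\end{cases}
\qquad B(r)=f_\delta(r)-\psi(r),
\]
and the closed set
\[
\Omega=\{x:x_1=0\}\cup\{x:x_1\ne0,\ x_2\sgn x_1\ge\psi(|x_1|)\}.
\]
The function $\psi$ is continuous and increasing. For $r\ge\delta$ one has $B(r)=\sqrt r/2$. For $r<\delta=1$,
\begin{equation}\label{eq:B}
\tfrac3{16}\le B(r)=r^{3/2}-\tfrac34r+\tfrac14\le\tfrac14(1+r^{3/2}),
\end{equation}
the minimum being attained at $r=1/4$.

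\begin{proposition}\label{prop:inv}
Assume \eqref{eq:norm}. Every solution enters $\Omega$, in a time that is bounded on bounded sets of initial states, and never leaves it. In $\Omega$, the function $r=|x_1|$ satisfies $\dot r\ge-B(r)$.
\end{proposition}

\begin{proof}
For $x_1\ne0$ put $\sigma=x_2\sgn x_1-\psi(r)$. Then $\dot r=\sigma-B(r)$. This proves the last claim, since $\dot r=0$ a.e.\ on $\{r=0\}$. Outside $\Omega$,
\[
\dot r<-B(r)\le-\min\{\sqrt r/2,\,3/16\},
\]
which bounds the entry time. Also $\dot\sigma\ge-M+\psi'(r)B(r)\ge0$ outside $\Omega$, because $\psi'B=1/8$ for $r>\delta$ and $\psi'B\ge9/64$ for $r<\delta$.

Suppose that a solution is in $\Omega$ at $t_0$ and outside it on $(t_0,t_1]$. As $r$ decreases on this interval, $r(t_0)>0$, so $\sigma(t_0)\ge0$. As $\sigma$ is nondecreasing, $\sigma(t_1)\ge0$, a contradiction.
\end{proof}

The next proposition is the central step for the regularised loop. Its difficulty is that the incremental damping vanishes at $x_1=0$, while the incremental integral action vanishes outside the layer.

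\begin{proposition}\label{prop:contr}
Assume \eqref{eq:norm} with $\delta=1$, and let $q\in\mathcal Q_T$ not vanish a.e. For every compact $K\subset\Omega$ there are $C,\alpha>0$ such that any two solutions starting in $K$ satisfy
\begin{equation}\label{eq:contr}
|x(t)-\tilde x(t)|\le Ce^{-\alpha t}|x(0)-\tilde x(0)|,\qquad t\ge0.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the variational equation.} A point of $\Omega$ stays in $\Omega$ when moved horizontally towards $x_1=0$, and vertical sections of $\Omega$ are intervals. Hence $x(0)$ and $\tilde x(0)$ are joined in $\Omega$ by an axis-parallel path of length at most $\sqrt2|x(0)-\tilde x(0)|$. Parametrise it by arc length $s$, and let $x(t,s)$ be the solutions issuing from it. They remain in $\Omega$, and in a bounded set $\mathcal B$ determined by $K$.

The map $s\mapsto x(t,s)$ is Lipschitz, and $\partial_sx_1=0$ for a.e.\ $s$ with $|x_1|=1$. The chain rule therefore applies to the piecewise $C^1$ functions $f_1,\phi_1$, with either one-sided derivative at the corners. By the integral form of \eqref{eq:loop} and Gronwall's inequality, $\partial_sx(t,s)$ agrees for a.e.\ $s$ with the solution of
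\begin{equation}\label{eq:var}
\dot\xi=-a\xi+\eta,\qquad\dot\eta=-b\xi,\qquad
(a,b)=\begin{cases}(\frac32\sqrt r,\ k_2),&r<1,\\[2pt] (\frac1{2\sqrt r},\ 0),&r\ge1,\end{cases}
\end{equation}
that starts from the unit tangent of the path. Here $r=|x_1(t,s)|$. It suffices to prove uniform exponential decay for \eqref{eq:var} and then integrate in $s$.

\emph{Step 2: a nonincreasing metric.} Define
\[
c=\begin{cases}4r^{5/2},&r<1,\\4\sqrt r,&r\ge1,\end{cases}
\qquad \zeta=\min_{0\le\theta\le1}|\xi-\theta c\eta|,\qquad W=\eta^2+k_2\zeta^2.
\]
Since $\zeta\le|\xi|\le\zeta+c|\eta|$, the function $W$ is uniformly equivalent to $\xi^2+\eta^2$ on $\mathcal B$. The claim is that
\begin{equation}\label{eq:W}
\dot W\le-\tfrac{k_2}{17}\sqrt r\,\xi^2\quad\text{if }r<1,\qquad\dot W\le0\quad\text{if }r\ge1.
\end{equation}
Along a solution $W$ is absolutely continuous. Absolutely continuous functions that agree on a set have equal derivatives a.e.\ on it, so the following three cases can be treated separately.

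(a) If $\xi\eta\le0$, then $W=\eta^2+k_2\xi^2$ and $\dot W=2(k_2-b)\xi\eta-2k_2a\xi^2\le-2k_2a\xi^2$.

(b) If $\xi\eta>0$ and $|\xi|\le c|\eta|$, then $W=\eta^2$ and $\dot W=-2b\xi\eta$. This vanishes for $r\ge1$. For $r<1$ it is at most $-k_2\xi^2/2$, since $c\le4$.

(c) In the remaining case one may assume, by symmetry, that $\eta>0$ and $\zeta=\xi-c\eta>0$. For $r\ge1$, Proposition~\ref{prop:inv} gives $\dot c\ge-1$; on $\{r=1\}$ one has $\dot c=0$ a.e. Since $ac=2$,
\[
\dot W=2k_2\zeta\bigl(-a\zeta+(1-ac-\dot c)\eta\bigr)\le0.
\]
For $r<1$, put $\hat a=a-k_2c$. Then $\hat a\ge\frac54\sqrt r$ by \eqref{eq:norm}, and direct differentiation gives
\[
\frac{\dot W}{2k_2}=-c\eta^2-\hat a\zeta^2-(\dot c+\hat ac)\zeta\eta.
\]
Proposition~\ref{prop:inv} and \eqref{eq:B} give $\dot c=10r^{3/2}\dot r\ge-\frac52(r^{3/2}+r^3)$, while $\hat ac\ge5r^3$. Hence $\dot c+\hat ac\ge-\frac52r^{3/2}$. With $Y=r\eta$,
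\[
\frac{\dot W}{2k_2}\le-\sqrt r\left(4Y^2-\tfrac52Y\zeta+\tfrac54\zeta^2\right)\le-\tfrac12\sqrt r\,(Y^2+\zeta^2).
\]
Finally $\xi^2\le(\zeta+4Y)^2\le17(Y^2+\zeta^2)$. This proves \eqref{eq:W}.

\emph{Step 3: strict decay.} Choose $\kappa\in(0,1/4)$ so small that $k_2(1-2\kappa)>|\bar q|$ and no solution in $\mathcal B$ has $r\le2\kappa$ throughout a period $[jT,(j+1)T]$. If the second requirement could not be met, continuous dependence would give a solution with $x_1\equiv0$ on $[0,T]$. Then $x_2\equiv0$ and $q=0$ a.e., which is excluded.

A period spent in $x_1\ge1-2\kappa$ lowers $x_2$ by at least a fixed amount, and symmetrically for $x_1\le-1+2\kappa$. As $\mathcal B$ is bounded, there is an integer $n$ such that each window $[jnT,(j+1)nT]$ contains an instant with $2\kappa<r<1-2\kappa$. As $\dot r$ is bounded, the window contains an interval $J=[t_0,t_0+\ell]$, of fixed length $\ell>0$, on which $\kappa\le r\le1-\kappa$.

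On such intervals $\int_J\xi^2\ge c_0W(t_0)$ with a uniform $c_0>0$. Otherwise there would be a sequence with $W(t_0)=1$ and $\int_J\xi^2\to0$. Its members are equi-Lipschitz, so $\xi\to0$ uniformly on $J$. By \eqref{eq:var}, both $\eta-\eta(t_0)$ and $\int_J\eta$ then tend to zero, contradicting $W(t_0)=1$. Thus \eqref{eq:W} reduces $W$ by a fixed factor in each window.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and fix $\delta\ge0$. The loop \eqref{eq:loop} is entrained by every $q\in\mathcal Q_T$, for every $T>0$, if and only if $k_1^2\ge8(k_2+L)$. More precisely, there are $\tau_1,\tau_2>0$, depending only on $k_1,k_2,L,\bar q$, for which the following hold.
\begin{enumerate}
\item[(i)] If $k_1^2\ge8(k_2+L)$, the loop is entrained for all $T>0$ and $q\in\mathcal Q_T$. Every solution converges exponentially, except possibly when $\delta>0$ and $q=0$ a.e.
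\item[(ii)] For any $k_1>0$, the loop is entrained by every $q\in\mathcal Q_T$ if $0<T\le\tau_1\sqrt\delta$.
\item[(iii)] If $k_1^2<8(k_2+L)$, $T>0$ and $T\ge\tau_2\sqrt\delta$, there are a trigonometric polynomial $q\in\mathcal Q_T$ and disjoint compact sets $K_0,K_1$ with the following property. For every sequence $(i_j)_{j\ge0}$ in $\{0,1\}$, some solution has $x(jT)\in K_{i_j}$ for all $j$. If the sequence has period $n$, the solution can be chosen $nT$-periodic.
\end{enumerate}
\end{theorem}

In case (iii) there are at least two $T$-periodic solutions. For every $n$ there is also an $nT$-periodic solution that has no smaller period in $T\mathbb N$. The equivalence therefore follows from (i) and (iii).

\begin{proof}[Proof of (i) for $\delta>0$]
Assume \eqref{eq:norm}. If $q=0$ a.e., Proposition~\ref{prop:bounded} applies. Otherwise, solutions starting in a compact set lie in a compact subset of $\Omega$ at a common time $jT$, and the flow is Lipschitz on $[0,jT]$. So \eqref{eq:contr} holds for every compact $K\subset\mathbb R^2$. Applied to $x(t)$ and $x(t+T)$, it shows that $x(jT)$ converges. The limit is a fixed point of the period map. By \eqref{eq:contr}, the corresponding periodic solution is stable and attracts every solution exponentially.
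\end{proof}

\begin{proof}[Proof of (i) for $\delta=0$]
Assume \eqref{eq:norm}. In $\Omega$ one has $|x_1|\le4x_2^2$, and $\sgn x_2=\sgn x_1$ when $x_1\ne0$. At a.e.\ instant with $x_1=0$ one has $x_2=\dot x_1=0$. Hence, once a solution is in $\Omega$, its second component solves
\begin{equation}\label{eq:scalar}
\dot w\in-k_2\phi_0(w)+q(t).
\end{equation}
Since $\phi_0$ is monotone, the distance between two solutions of \eqref{eq:scalar} is nonincreasing. Its period map is thus well defined and continuous. It maps $[-2MT,2MT]$ into itself, because a solution with $|w(0)|>MT$ keeps its sign for one period and has $|w(T)|<|w(0)|$. So \eqref{eq:scalar} has a $T$-periodic solution $p_2$. As $|\bar q|<k_2$, it vanishes at some $t_0$. A solution of \eqref{eq:loop} starting from the origin at $t_0$ has second component $p_2$, and is back at the origin at $t_0+T$. Its periodic extension is a solution $p$ lying in $\Omega$.

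Let $x$ be any solution, $e=x_2-p_2$, $t_n=t_0+nT$ and $e_n=|e(t_n)|$. The claim is that, once $x(t_n)\in\Omega$,
\begin{equation}\label{eq:rate}
e_{n+1}\le\max\left\{e_n-(k_2-|\bar q|)T,\ (m/M)^2e_n\right\}.
\end{equation}
By symmetry assume $e(t_{n+1})>0$. Then $e>0$ on $[t_n,t_{n+1}]$, and $x_2>0$ at both ends. If $x_2>0$ throughout, then $e_{n+1}=e_n-(k_2-\bar q)T$.

Otherwise let $a\le b$ be the first and last zeros of $x_2$ in the interval. Let $a'$ be the last zero of $p_2$ before $a$, and $b'$ its first zero after $b$. On $(a',a)$ and $(b,b')$ one has $p_2<0<x_2$, so $\dot e=-2k_2$. On the first interval $x_2$ falls from $e(a')$ to $0$. On the second, $p_2$ rises from $-e(b)$ to $0$. Their lengths are thus at least $e(a')/M$ and $e(b)/M$. Each interval multiplies $e$ by at most $1-2k_2/M=m/M$, which proves \eqref{eq:rate}.

Since $f_0$ is increasing, $\frac d{dt}|x_1-p_1|\le|e|$. Hence $|e|\le e_n$ and $|x_1-p_1|\le4e_n^2+Te_n$ on $[t_n,t_{n+1}]$, and exponential convergence follows.

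For stability, note that solutions starting near $p(0)$ are in $\Omega$ at a common time $t_n$. The monotonicity of $|e|$ and the inequality for $|x_1-p_1|$ show that $p$ is the only solution from $p(0)$. By closure, nearby solutions stay close to $p$ up to $t_n$. The bounds just obtained keep them close afterwards.
\end{proof}

\begin{proof}[Proof of (ii)]
Scale to $\delta=1$, keeping the gains. There is $\tau_1>0$ such that, for $T\le\tau_1$ and $q\in\mathcal Q_T$, every solution has $\limsup|x_1|<1$. If not, Proposition~\ref{prop:bounded} and time shifts give $T_n\to0$, $q_n\in\mathcal Q_{T_n}$ and solutions $x^n$ with $|x^n|\le R_0$ on $[-n,\infty)$ and $|x^n_1(0)|\ge1-1/n$. Since $\int_0^t(q_n-\bar q)\to0$ uniformly, a subsequence converges to a solution for $q\equiv\bar q$. It is bounded on $\mathbb R$ and has $|x_1(0)|\ge1>|x_1^*|$. This contradicts Proposition~\ref{prop:bounded}.

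Any two solutions therefore eventually lie in the strip where $\phi_1$ is linear. There their difference $(\xi,\eta)$ satisfies
\[
\tfrac d{dt}(k_2\xi^2+\eta^2)=-2k_1k_2\,\xi\bigl(f_1(x_1)-f_1(\tilde x_1)\bigr)\le0.
\]
Barbalat's lemma gives $\xi\to0$, then $\dot\xi\to0$, and hence $\eta\to0$. In particular $x(t+T)-x(t)\to0$, so any limit point of $x(jT)$ is a fixed point of the period map. The resulting periodic solution attracts all solutions. It lies in the open strip, so the displayed inequality gives stability.
\end{proof}

The proof of (iii) rests on the following mechanism. Below the threshold, the perturbation can steer a solution onto a parabola that leads into the origin. Passage near the origin magnifies a deviation $\epsilon$ from this parabola to order $\epsilon^\gamma$, with $\gamma<1$. This is used to stretch and fold a small rectangle.

\begin{proof}[Proof of (iii)]
Let $k_1^2<8M$. In Steps 1--4, $\delta=0$. Write $z=\sqrt{x_1}$ where $x_1\ge0$. Let $\mu>k_1$ and $-\nu<0$ be the roots of $\lambda^2-k_1\lambda-2m=0$, and put $\gamma=\mu/(\mu+\nu)\in(\frac12,1)$.

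\emph{Step 1: the flow for $q=L$.} Here $x_2$ is strictly increasing, at rate $m$ for $x_1>0$ and at rate $M=m+2k_2$ for $x_1<0$. From a point with $x_1=0$, a solution immediately enters $x_1>0$ if $x_2\ge0$, and $x_1<0$ otherwise. This determines $x_2$, and then $x_1$ by monotonicity of $f_0$. So solutions are forward unique for piecewise constant $q=\pm L$. By closure they depend continuously on the initial state.

In $x_1>0$ the functions $g=x_2-\mu z$ and $h=x_2+\nu z$ satisfy
\begin{equation}\label{eq:gh}
\dot g=-\frac{\mu g}{2z},\qquad\dot h=\frac{\nu h}{2z},\qquad\text{so that }R=|h|^\gamma|g|^{1-\gamma}\text{ is constant.}
\end{equation}
The parabola $h=0$ is an orbit entering the origin, and $g=0$ is the orbit leaving it.

Let $\varrho=\|x(0)\|$. Then $x_2(t)\ge mt-\varrho$, and $\dot x_1\ge x_2$ while $x_1\le0$. So both components are positive for $t>C\varrho$. From then on $x_1$ and $(x_2/\mu)^2$ solve the same scalar equation $\dot y=-k_1f_0(y)+x_2(t)$, and their distance is nonincreasing. Together with \eqref{eq:growth}, this gives for $t>C\varrho$
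\begin{equation}\label{eq:settle}
x_2(t)=mt+x_2(0)+2k_2\Theta,\qquad x_1-(x_2/\mu)^2=O(\varrho^2),
\end{equation}
where $\Theta=O(\varrho)$ is the time spent in $x_1<0$ after $t=0$.

\emph{Step 2: from one parabola to the other.} For $q=-L$ and $x_1>0$, the ratio $y=x_2/z$ satisfies
\begin{equation}\label{eq:ratio}
\dot y=-\frac{y^2-k_1y+2M}{2z},\qquad\dot z=\frac{y-k_1}2.
\end{equation}
As $k_1^2<8M$, the quadratic is positive and $d\ln z/dy$ is bounded on $[-\nu,\mu]$. The solution from $P=(\mu^{-2},1)$, which lies on $g=0$, therefore reaches $h=0$ at a finite time $t_*$ with $x_1>0$ throughout. At that time $x_2=-v$, where $v=Mt_*-1>0$. The time-$t_*$ map $\Psi$ is smooth near $P$.

Near $P$ use the coordinates $\xi=x_1-(x_2/\mu)^2$ and $\eta=x_2-1$. The tangent vector $\partial/\partial\eta=(2/\mu^2,1)$ keeps positive components under the linearised flow. Hence $\beta=\partial_\eta(h\circ\Psi)(P)>0$. Put
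\begin{equation}\label{eq:u}
u=\beta^{-1}h\circ\Psi=\eta+O(|\xi|+\eta^2).
\end{equation}
Then $(\xi,u)$ is also a chart at $P$. For small $\epsilon>0$ define
\[
\mathcal N=\{|\xi|\le\epsilon^{\gamma+1/2},\ -\epsilon\le u\le4\epsilon\}.
\]
Since $\gamma+\frac12>1$, one has $\eta=u+o(\epsilon)$ on $\mathcal N$.

\emph{Step 3: one block.} For $\varsigma=\pm1$ and $s>0$, the block $(\varsigma,s)$ is the input
\[
-L\ \text{ for time }t_*,\qquad L\ \text{ for time }v/m,\qquad\varsigma L\ \text{ for time }s(1-2\epsilon)/m.
\]
Let $F_{\varsigma,s}$ be the flow map of the block followed by $\varsigma D_{1/s}$. Denote the coordinates of the image by $\xi^+,\eta^+,u^+$. The claim is that, as $\epsilon\to0$, uniformly on $\mathcal N$ and for $s$ in compact subsets of $(0,\infty)$:
\begin{enumerate}
\item[(a)] $\xi^+=O(\epsilon^{2\gamma})$, $\eta^+=O(\epsilon^\gamma)$ and $u^+=\eta^++o(\epsilon)$;
\item[(b)] if $u=0$, then $u^+/\epsilon\to-2$;
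\item[(c)] for $F_{+,1}$, one has $u^+/\epsilon\to2$ if $u=4\epsilon$, and $u^+/\epsilon\to\infty$ if $u=-\epsilon$;
\item[(d)] for $F_{-,s}$, one has $u^+/\epsilon\to\infty$ if $u=\epsilon$.
\end{enumerate}
Place $t=0$ at the end of the second piece. At the start of that piece, $h=\beta u$ and $g$ is close to a negative constant. So $R$ lies between positive multiples of $|u|^\gamma$. During the piece, $x_2=mt+\eta$ until $x_1$ first vanishes.

If $x_1$ does not vanish before $t=0$, then $\min\{|g|,|h|\}\le R$ gives $\nu z(0)\le R+|\eta|$. Otherwise, at the first zero $t_c$ one has $x_2=\dot x_1\le0$ and $|x_2|=R$. So $x(t_c)=(0,-R)$ and $t_c=-(R+\eta)/m$, and \eqref{eq:growth} applies from $t_c$. In both cases $\varrho=\|x(0)\|=O(R+|\eta|)$. Applying \eqref{eq:settle} to $\varsigma x$ yields
\begin{equation}\label{eq:block}
\eta^+=-2\epsilon+\frac{\varsigma x_2(0)+2k_2\Theta}{s},\qquad\xi^+=O(\varrho^2),
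\end{equation}
where $\Theta=O(\varrho)$ is the time spent in $\varsigma x_1<0$ during the third piece. Since $\varrho=O(\epsilon^\gamma)$ and $2\gamma>1$, statement (a) follows from \eqref{eq:u}. If $u=0$, then $R=0$ and $\varrho=o(\epsilon)$, which gives (b).

If $u>0$, then $h>0>g$ and $(\mu+\nu)z=h-g\ge R$ for as long as $q=L$. For $F_{+,1}$ this means $x_2(0)=\eta$ and $\Theta=0$, which is the first part of (c).

If $u=-\epsilon$, then $x_2\le h<0$ while $x_1$ remains positive and $q=L$. So for $F_{+,1}$ the solution reaches $(0,-R)$ by the time $-\eta/m$. It then stays in $x_1<0$ at least until $x_2=0$, which takes time $R/M$. Thus $\eta^+\ge\eta-2\epsilon+2k_2R/M$. As $R/\epsilon\to\infty$, this is the second part of (c).

For (d), $z_0=z(0)\ge R/(\mu+\nu)$, so $|x_2(0)|=|\eta|\le z_0$ for small $\epsilon$. Whenever $0\le t\le z_0$ and $0\le x_1\le z_0^2$, one has $\dot x_1\ge-(k_1+1+M)z_0$. Hence $\Theta\ge z_0/(k_1+1+M)$, and \eqref{eq:block} gives (d).

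\emph{Step 4: a periodic input with the prescribed mean.} Concatenate three inputs: the block $(+,1)$, the block $(-,s)$, and the block $(-,1/s)$ with its sign reversed and its durations multiplied by $s$. Let $T_0$ be the total duration and $q_0$ the periodic extension. By scaling, the period map near $P$ is $F_{-,1/s}\circ F_{-,s}\circ F_{+,1}$. Summing over the nine pieces shows that $q_0$ has mean
\[
\frac{2-s}{2+s}\,\chi_\epsilon,\qquad
\chi_\epsilon=L\,\frac{v+1-2\epsilon-mt_*}{v+1-2\epsilon+mt_*}\ \longrightarrow\ L\,\frac{M-m}{M+m}=k_2.
\]
Choose $s=2(\chi_\epsilon-\bar q)/(\chi_\epsilon+\bar q)$, which has a positive finite limit. Then $q_0\in\mathcal Q_{T_0}$.

Let $\mathcal N_0,\mathcal N_1,\mathcal N_2\subset\mathcal N$ be the rectangles with $u$ in $[-\epsilon,0]$, $[0,4\epsilon]$ and $[0,\epsilon]$, respectively. Say that a continuous map \emph{stretches} $\mathcal N_i$ across $\mathcal N_j$ if two conditions hold. First, the image lies in the chart and satisfies $|\xi^+|<\epsilon^{\gamma+1/2}$. Second, one of the two sides $u=\text{const}$ of $\mathcal N_i$ is mapped strictly below the $u$-range of $\mathcal N_j$, and the other strictly above it.

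Fix a small $\epsilon$. By (a)--(d) and $2\gamma>\gamma+\frac12$, the map $F_{+,1}$ stretches both $\mathcal N_0$ and $\mathcal N_1$ across $\mathcal N_2$. The maps $F_{-,s}$ and $F_{-,1/s}$ stretch $\mathcal N_2$ across all three rectangles. By (b) there is also $d>0$ such that $F_{+,1}$ maps $\mathcal N\cap\{|u|\le d\}$ into $\{u<0\}$.

\emph{Step 5: smoothing and periodic solutions.} The properties just listed are strict inequalities on compact sets. By closure and the uniqueness in Step 1, the three maps are uniformly approximated by those of the regularised loop, over the same time intervals, as $\delta\to0$ and $q\to q_0$ in $L^1$. The Fej\'er means of $q_0$ belong to $\mathcal Q_{T_0}$ and converge to $q_0$ in $L^1$. So there are a trigonometric polynomial $q\in\mathcal Q_{T_0}$ and $\delta_0>0$ for which all these properties hold whenever $0<\delta\le\delta_0$. Put $K_i=\mathcal N_i\cap\{|u|\ge d\}$ for $i=0,1$.

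Given $i_0,\dots,i_{n-1}$, consider the cyclic chain of $3n$ rectangles
\[
\mathcal N_{i_0},\mathcal N_2,\mathcal N_2,\ \mathcal N_{i_1},\mathcal N_2,\mathcal N_2,\ \dots,\ \mathcal N_{i_{n-1}},\mathcal N_2,\mathcal N_2.
\]
Let $G_l$ be the regularised map that stretches the $l$th rectangle across the next, and let $y_l$ range over the $l$th rectangle. In the chart, the $\xi$-component of $G_l(y_l)-y_{l+1}$ has opposite signs at the two extreme values of $\xi(y_{l+1})$. Its $u$-component has opposite signs at the two extreme values of $u(y_l)$.

The Poincar\'e--Miranda theorem \cite{Kulpa} states that a continuous map from a box in $\mathbb R^N$ to $\mathbb R^N$ has a zero if, for each $i$, its $i$th component has opposite signs on the $i$th pair of faces. It gives points with $G_l(y_l)=y_{l+1}$ for all $l$ modulo $3n$. They define an $nT_0$-periodic solution, and $x(jT_0)\in K_{i_j}$ by the choice of $d$.

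Arbitrary sequences are realised by limits of these solutions. The case $\delta=0$ follows by closure, which preserves both the period and the conditions $x(jT_0)\in K_{i_j}$. Finally, scaling by $T/T_0$ gives the result for period $T$ whenever $\delta\le\delta_0T^2/T_0^2$. Thus $\tau_2=T_0/\sqrt{\delta_0}$ has the required property.
\end{proof}

\begin{remark}
Part (ii) contains the convergence statement of \cite{PE} and removes its condition on $k_1$. For gains satisfying \eqref{eq:threshold}, the bound $\varepsilon_1$ in \eqref{eq:old} is infinite. For all other gains, the best bound valid for the whole class of perturbations lies between $\tau_1\sqrt\delta$ and $\tau_2\sqrt\delta$. In particular, \eqref{eq:old} does not ensure entrainment of the discontinuous loop, however short the period.
\end{remark}

\begin{remark}
The condition $|\bar q|<k_2$ is also necessary. If $|\bar q|>k_2$, then $x_2$ is unbounded. If $\bar q=k_2$, then for every large $C$ there is a solution with $x_1>\delta$ and $x_2=C+\int_0^t(q-k_2)$. These solutions do not approach each other. The case $\bar q=-k_2$ is symmetric.
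\end{remark}

\section{Tuning guidelines}\label{sec:tuning}

Under \eqref{eq:threshold}, the steady-state accuracy is the amplitude of the limit cycle. The scalar inclusion \eqref{eq:scalar}, which has the same form in the original units, makes its worst case computable. With $\mu=\frac12(k_1+\sqrt{k_1^2+8m})$ as before, define
\begin{equation}\label{eq:AG}
A=\frac{(L^2-k_2^2)(k_2+|\bar q|)}{4Lk_2}\,T,\qquad
\Gamma=\frac1\mu\exp\int_{k_1}^{\mu}\frac{y-k_1}{y^2-k_1y+2M}\,dy.
\end{equation}
The integrand is smaller than $1/y$, so $\Gamma<1/k_1$.

\begin{proposition}\label{prop:amp}
Assume \eqref{eq:threshold}. For $q\in\mathcal Q_T$, let $p^\delta$ be the limit cycle for the width $\delta$. Then
\begin{equation}\label{eq:amp0}
\max_t|p^0_2|\le A,\qquad\max_t|p^0_1|\le(\Gamma A)^2,
\end{equation}
and a square wave in $\mathcal Q_T$ attains both bounds. For every $\delta>0$,
\begin{equation}\label{eq:ampd}
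\max_t|p_2^\delta-p_2^0|\le\tfrac32k_1\sqrt\delta,\qquad
\max_t|p_1^\delta|\le\Bigl(\frac A{k_1}+\tfrac32\sqrt\delta\Bigr)^2.
\end{equation}
\end{proposition}

\begin{proof}
Write $\dot p_2^0=-k_2\theta+q$ with $\theta(t)\in\phi_0(p^0_2(t))$. Periodicity gives $\int_0^T\theta=\bar qT/k_2$. Put $T_\pm=T(k_2\pm\bar q)/(2k_2)$. On a maximal interval $(a,b)$ where $p^0_2>0$ one has $\theta=1$, and $\theta\ge-1$ elsewhere. Hence $b-a\le T_+$. Since $-M\le\dot p^0_2\le m$ on $(a,b)$,
\[
p^0_2(a+t)\le w_+(t),\qquad\text{where }w_\pm(t)=\min\{mt,\,M(T_\pm-t)\}.
\]
As $p^0_1(a)=0$, comparison gives $p^0_1(a+t)\le z(t)^2$, where $z^2$ solves the first equation of \eqref{eq:loop} with $x_2=w_+$ and $z(0)=0$. Recall that $p_1^0$ is positive only where $p_2^0$ is.

The peak of $w_+$ is $A_+=mMT_+/(2L)$, and $z=w_+/\mu$ up to the peak. Afterwards $y=w_+/z$ obeys \eqref{eq:ratio}. It falls from $\mu$ to $k_1$ while $z$ increases, and then stays below $k_1$ while $z$ decreases. Integrating $d\ln z/dy$ gives $\max z=\Gamma A_+$. The same argument for negative values proves \eqref{eq:amp0}.

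The periodic function consisting of $w_+$ on $[0,T_+]$, followed by $-w_-$ on an interval of length $T_-$, solves \eqref{eq:scalar} for a square wave with values $\pm L$ and mean $k_2(T_+-T_-)/T=\bar q$. For this input both bounds are attained.

For $\delta>0$ use \eqref{eq:norm} and write $x=p^\delta$. First,
\begin{equation}\label{eq:sat}
x_2(t)\ge\tfrac32\quad\Longrightarrow\quad x_1(t)\ge1.
\end{equation}
If $x_2>1$ at all times, this follows by evaluating \eqref{eq:loop} at a minimum of $x_1$. Otherwise let $t'<t$ be the last instant with $x_2=1$. There $x_1\ge0$, since $x\in\Omega$. On $(t',t]$ the component $x_1$ cannot cross $1$ downwards. So $x_1(t)<1$ would give $\dot x_1\ge x_2-1$ on this interval, and then $x_1(t)\ge(1/2)^2/(2M)\ge1$. This proves \eqref{eq:sat}.

Let $e=x_2-p^0_2$, so that $\dot e=-k_2(\phi_1(x_1)-\theta)$. Where $e>3/2$, either $p_2^0<0$ and $\theta=-1$, or $x_2>3/2$ and $\phi_1(x_1)=1$. In both cases $\dot e\le0$. As $e$ is periodic, it is either at most $3/2$ everywhere, or a constant greater than $3/2$.

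In the latter case $\theta=\phi_1(x_1)=1$ a.e.\ on $\{p_2^0>\frac32-e\}$. So $p_2^0$ takes no value in $(\frac32-e,0)$. Since $p_2^0$ has a zero, it is nonnegative. Then $\theta=1$ a.e., contradicting $\bar q<k_2$. By symmetry $|e|\le3/2$, which is the first bound in \eqref{eq:ampd} in normalised units. The second follows because $k_1f_\delta(p_1^\delta)=p_2^\delta$ at an extremum of $p_1^\delta$.
\end{proof}

Suppose that a steady-state error of at most $\bar e$ is specified. Select any $k_2\in(|\bar q|,L)$ and any $0\le\delta<\frac49\bar e$, and then take
\begin{equation}\label{eq:tuning}
k_1\ge\max\left\{\sqrt{8(k_2+L)},\ \frac{A}{\sqrt{\bar e}-\frac32\sqrt\delta}\right\}.
\end{equation}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:amp}, for each $q\in\mathcal Q_T$ all solutions converge to one limit cycle, and this cycle meets the specification. Since $A$ increases with $T$, an upper bound on the period suffices.

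\begin{remark}
If the perturbation itself is periodic, then $\bar q=0$ and $A<LT/4$. The integral gain can then be any number in $(0,L)$.
\end{remark}

\section{Worked example}\label{sec:example}

Take $L=2.5$, $T=0.25$, $k_2=2$ and $\bar q=0$, as in the torque ripple example of \cite{PE}. The numbers below are evaluations of the preceding formulas. Condition \eqref{eq:old} admits every $k_1\ge1.8\sqrt2\approx2.55$, while the threshold \eqref{eq:threshold} is $k_1=6$. For each $k_1<6$, some smooth ripple with this period and rate bound produces subharmonics of every order once the layer is thin enough.

For $k_1=6$, every such ripple entrains the loop, whatever the layer width. Here $A=0.05625$, $\mu=3+\sqrt{10}$ and
\[
\Gamma=\frac{\sqrt{10}}{3(3+\sqrt{10})}\,e^{3/\sqrt{10}-1}\approx0.1625.
\]
The worst steady-state error of the discontinuous loop is $(\Gamma A)^2\approx8.4\times10^{-5}$. By \eqref{eq:rate}, the transient in $x_2$ is eventually multiplied by at most $(m/M)^2=1/81$ per period. For $\delta=10^{-6}$, the estimate \eqref{eq:ampd} guarantees a steady-state error below $1.2\times10^{-4}$.

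\section{Conclusions}\label{sec:concl}

For $|\bar q|<k_2<L$, an under-tuned super-twisting loop is entrained by all admissible periodic perturbations, of all periods, exactly when $k_1^2\ge8(k_2+L)$. The condition is the same for the discontinuous loop and for every width of the saturation layer. Below it, entrainment is guaranteed only up to periods of order $\sqrt\delta$. At and above it, explicit amplitude bounds, exact for $\delta=0$, lead to the tuning rule \eqref{eq:tuning}.

The threshold concerns the worst case over the class of perturbations, so a particular waveform may entrain the loop with smaller gains. The threshold for a single sinusoid, and the best values of $\tau_1$ and $\tau_2$, are not determined here.

\begin{thebibliography}{99}
\bibitem{Levant} A.~Levant, Sliding order and sliding accuracy in sliding mode control, \emph{International Journal of Control} 58 (1993), 1247--1263.
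\bibitem{Moreno} J.~A.~Moreno and M.~Osorio, Strict Lyapunov functions for the super-twisting algorithm, \emph{IEEE Transactions on Automatic Control} 57 (2012), 1035--1040.
\bibitem{SeeberHorn} R.~Seeber and M.~Horn, Necessary and sufficient stability criterion for the super-twisting algorithm, \emph{Proc.\ International Workshop on Variable Structure Systems} (2018), 120--125.
\bibitem{PE} D.~Papageorgiou and C.~Edwards, On the behaviour of under-tuned super-twisting sliding mode control loops, \emph{Automatica} 135 (2022), 109983; arXiv:2110.06423.
\bibitem{Exp} D.~Papageorgiou, Towards prescribed accuracy in under-tuned super-twisting sliding mode control loops -- experimental verification, arXiv:2206.14094 (2022).
\bibitem{Bounded} Conditions for boundedness of under-tuned super-twisting sliding mode control loops, \emph{IEEE Transactions on Automatic Control}, early access, article 11386867.
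\bibitem{SeeberNoise} R.~Seeber, Worst-case error bounds for the super-twisting differentiator in presence of measurement noise, \emph{Automatica} 152 (2023), 110983.
\bibitem{Forni} F.~Forni and R.~Sepulchre, A differential Lyapunov framework for contraction analysis, \emph{IEEE Transactions on Automatic Control} 59 (2014), 614--628.
\bibitem{Nordmark} A.~B.~Nordmark, Non-periodic motion caused by grazing incidence in an impact oscillator, \emph{Journal of Sound and Vibration} 145 (1991), 279--297.
\bibitem{ZG} P.~Zgliczy\'nski and M.~Gidea, Covering relations for multidimensional dynamical systems, \emph{Journal of Differential Equations} 202 (2004), 32--58.
\bibitem{SZ} E.~Sovrano and F.~Zanolin, The Ambrosetti--Prodi periodic problem: different routes to complex dynamics, arXiv:1709.05677 (2017).
\bibitem{Filippov} A.~F.~Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}, Kluwer, 1988.
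\bibitem{Kulpa} W.~Kulpa, The Poincar\'e--Miranda theorem, \emph{American Mathematical Monthly} 104 (1997), 545--550.
\end{thebibliography}

\end{document}
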